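\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[The determinant of L\'evy matrices]{The determinant of L\'evy matrices:\\ moments, Gaussian fluctuations\\ and moderate deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}
Let $M_n$ be a real symmetric matrix whose entries on and above the diagonal are iid, have a regularly varying tail of index $-\alpha$ with $0<\alpha<2$, and are centered if $\alpha>1$. For $0<s<\alpha/2$ we express the exponential growth rate of the $s$th absolute moment of the normalized determinant in terms of Gamma functions. We prove that $\log|\det M_n|$, centered at its median, is asymptotically Gaussian on the scale $\sqrt n$, and we give the variance in closed form. The moderate and large deviations of the upper tail are determined. A two-sided moderate deviation principle holds with speed $a_n^2$ for $1\ll a_n\ll\sqrt{\log n}$, and for $1\ll a_n\ll\sqrt n$ if the entries have a bounded density.}
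\end{quote}

\section{Introduction}

The first limit theorems for random determinants concern matrices with independent entries. For Gaussian entries the log-determinant is a sum of independent variables, see Goodman \cite{Go}, and it is asymptotically normal with a variance of order $\log n$. Nguyen and Vu \cite{NV} extended this to entries with subexponential tails, and Bao, Pan and Zhou \cite{BPZ} to entries with four moments. Recently Liu, Shao, Shi and Xu \cite{LSSX} treated entries which miss the fourth moment by a logarithmic factor.

Symmetric matrices are harder, since their rows are dependent. For real Wigner matrices with variance one, the central limit theorem (CLT)
\begin{equation}\label{classical}
\frac{\log|\det M_n|-\frac n2\log n+\frac n2}{\sqrt{\log n}}\to N(0,1)
\end{equation}
was proved by Tao and Vu \cite{TV} under a four moment matching condition, and by Bourgade and Mody \cite{BM} for subgaussian entries. D\"oring and Eichelsbacher \cite{DE} obtained finer information from the Mellin transform $s\mapsto\E|\det M_n|^s$, for which the Gaussian ensembles admit closed formulas \cite{DL,MN}. They deduced bounds for all cumulants and a moderate deviation principle (MDP), and transferred the latter to matrices matching four Gaussian moments.

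This leads to two questions. Are there other symmetric ensembles whose Mellin transform can be computed? And what replaces \eqref{classical} when no Gaussian ensemble is available for comparison? We study both for \emph{L\'evy matrices}. These are the real symmetric matrices $M_n$ whose entries on and above the diagonal are independent copies of a variable $\xi$ such that
\begin{equation}\label{ass}
t\mapsto P(|\xi|>t)\ \text{is regularly varying of index}\ -\alpha\in(-2,0),\qquad \E\xi=0\ \text{ if }\alpha>1 .
\end{equation}
They were introduced by Cizeau and Bouchaud \cite{CB}. Their limiting spectral distribution was obtained by Ben Arous and Guionnet \cite{BAG}, and described through a recursion on a tree by Bordenave, Caputo and Chafa\"\i\ \cite{BCC}. The closest earlier result is the CLT of Benaych-Georges, Guionnet and Male \cite{BGM} for the trace of the resolvent at fixed non-real points, where the covariance is given implicitly. Large deviations of macroscopic observables are studied in \cite{BoGM}. These results do not reach the logarithm, which is singular inside the spectrum. Local information is available from \cite{ALY,BG1,BG2}. Those papers assume that the entries are stable or perturbations of stable variables, and their local laws near the origin exclude a countable set of indices $\alpha$.

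We show that the Mellin transform has a closed form on the exponential scale under \eqref{ass} alone. Choose $b_n$ with
\begin{equation}\label{bn}
n\,\Gamma(1-\alpha/2)\,P(|\xi|>b_n)\to1 .
\end{equation}
Theorem \ref{T1} states that $\frac1n\log\E|\det(M_n/b_n)|^s\to\Lambda(s)$ for $0<s<\alpha/2$, where
\begin{equation}\label{Lambda}
\Lambda(s):=\log\frac{\Gamma(1-2s/\alpha)}{\Gamma(1-s)}+\frac s\alpha\,\log\frac{2\,\Gamma(1-s)}{e\,\alpha\,\Gamma(\alpha/2-s)},\qquad s<\frac\alpha2 .
\end{equation}
This also gives the large deviations of the upper tail. For $s>\alpha/2$ the moments are infinite, see \cite{BBM}. With the digamma function $\psi$ and Euler's constant $\gamma$, the first two derivatives of $\Lambda$ are
\begin{align}
\ell&:=\Lambda'(0)=\Bigl(\frac2\alpha-1\Bigr)\gamma-\frac{1+\log\Gamma(1+\alpha/2)}{\alpha},\label{ell}\\
\sigma^2&:=\Lambda''(0)=\frac{\pi^2}6\Bigl(\frac4{\alpha^2}-1\Bigr)+\frac2\alpha\Bigl(\psi\bigl(\tfrac\alpha2\bigr)+\gamma\Bigr).\label{sigma}
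\end{align}
Let $m_n$ be a median of $\log|\det M_n|$. Theorem \ref{T2} states that $m_n=n\log b_n+n\ell+o(n)$ and
\begin{equation}\label{Wn}
W_n:=\frac{\log|\det M_n|-m_n}{\sigma\sqrt n}\to N(0,1).
\end{equation}
It gives Gaussian moderate deviations for the upper tail of $W_n/a_n$ whenever $1\ll a_n\ll\sqrt n$. The two-sided MDP is obtained in this whole range if $\xi$ has a bounded density, and for $1\ll a_n\ll\sqrt{\log n}$ in general.

In Section 2 we compute the moments of a regularized determinant. We add one row at a time under the measure weighted by the determinant, in the manner of the cavity method for spin glasses \cite{ASS}. Such a computation has an error $o(n)$ and cannot give a CLT by itself. One has to show in addition that the eigenvalues near zero do not contribute to the variance, down to a distance smaller than $n^{-1/2}$. In Section 3 we prove the required local law for every $\alpha$. Its main ingredient is that the scaling of stable laws forces equality in a Cauchy--Schwarz inequality. Section 4 removes the regularization, and Section 5 contains the theorems.

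\section{L\'evy matrices and the Mellin transform}

We assume \eqref{ass} throughout and write $\kappa:=\alpha/2$ and $H=H_n:=M_n/b_n$. Constants $c,C>0$ may depend on the law of $\xi$ and change from line to line, and $n$ is always large. The sequence $b_n$ is regularly varying of index $1/\alpha$. Passing to an equivalent sequence does not affect our theorems, so by Karamata's representation we may assume
\begin{equation}\label{smooth}
n\log(b_n/b_{n-1})\to1/\alpha .
\end{equation}
Let $h:=\xi/b_n$, $0<p<\alpha<p'$, $T\ge1$ and $w,\delta>0$. Karamata's theorem and Potter's bounds \cite{BGT} give
\begin{equation}\label{kar}
\begin{gathered}
nP(h^2>w)\to\nu(w,\infty):=\frac{w^{-\kappa}}{\Gamma(1-\kappa)},\qquad nP(|h|>T)\le C_pT^{-p},\\
\limsup_{n\to\infty}n\,\E[|h|^{p'};|h|\le\delta]\le C_{p'}\delta^{p'-\alpha},\\
\E[h^2;|h|\le T]\le CT^2/n,\qquad \bigl|\E[h;|h|\le T]\bigr|\le Tn^{-1+o(1)} .
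\end{gathered}
\end{equation}
The letter $x$ denotes a vector of at most $n$ independent copies of $h$. By \eqref{kar},
\begin{equation}\label{Xi}
\Xi:=1+|h|+\|x\|^2\quad\text{satisfies}\quad \E\,\Xi^p\le C_p\quad\text{for }p<\kappa .
\end{equation}

Let $S$ be the positive stable variable with $\E e^{-tS}=e^{-t^\kappa}$. Its moments are $\E S^p=\Gamma(1-p/\kappa)/\Gamma(1-p)$ for all real $p<\kappa$, so that \eqref{Lambda} reads
\begin{equation}\label{LambdaS}
\Lambda(s)=\log\E S^s+\frac s\alpha\log\frac{\E S^{s-\kappa}}{\E S^s}-\frac s\alpha .
\end{equation}
Since $\kappa(\psi(1)-\psi(\kappa))=\sum_{j\ge0}\frac{\kappa(1-\kappa)}{(j+\kappa)(j+1)}\le(1-\kappa)\frac{\pi^2}6$, we have $\sigma^2\ge\frac{\pi^2}6\frac{1-\kappa}\kappa>0$.

Let $(w_k)$ be a Poisson process with intensity $\nu$, marked by independent variables $v_k$ with law $\mu$. For $f\ge0$ with $\int f^\kappa d\mu<\infty$, a computation of the Laplace transform gives
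\begin{equation}\label{stable}
\sum_kw_kf(v_k)\overset d=\Bigl(\int f^\kappa d\mu\Bigr)^{1/\kappa}S .
\end{equation}
If $\mu$ is a law on $\C^2$ with a first moment, we put $\Sigma_\mu:=\sum_kw_kv_k$.

For $\eta>0$ define
$$
U=U(\eta):=(\eta+iH)^{-1},\qquad u_j=u_j(\eta):=U_{jj},\qquad L_n(\eta):=\log|\det(\eta+iH)| .
$$
The function $L_n$ is increasing, and our object is $L_n(0)=\log|\det H|\in[-\infty,\infty)$. We have $\Re U=\eta UU^*$, hence $\Re u_j>0$ and $|u_j|\le1/\eta$. A superscript $(k)$ refers to the minor of $H$ without row and column $k$. If $h$ is the diagonal entry and $x$ the rest of that row, the Schur complement formula gives
\begin{equation}\label{schur}
\frac1{u_k}=\Sigma(\eta):=\eta+ih+x^TU^{(k)}x,\qquad L_n(\eta)-L_n^{(k)}(\eta)=\log|\Sigma(\eta)| .
\end{equation}
For $\eta\le1$ it follows that
\begin{equation}\label{crude}
\eta\le\Re\Sigma(\eta)\le|\Sigma(\eta)|\le\Xi/\eta .
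\end{equation}
We write $P'$ and $\E'$ for integration over the removed row. If $U^{(k)}$ is completed by a zero row and column, then $U-U^{(k)}$ has the entries $U_{jk}U_{kl}/u_k$. Its trace norm is therefore
\begin{equation}\label{rank}
\|U-U^{(k)}\|_1=\frac{\Re u_k}{\eta|u_k|}\le\frac1\eta .
\end{equation}

We will compare two values of $\eta$ through the empirical measure
$$
\mu_{\eta,\eta'}:=\frac1n\sum_{j=1}^n\delta_{(u_j(\eta),u_j(\eta'))}.
$$
The measure $\mu^{(k)}_{\eta,\eta'}$ is formed in the same way from the completed matrices $U^{(k)}$. We use the norm $|v|=|u|+|u'|$ for $v=(u,u')\in\C^2$, and denote the Wasserstein distance of order one by $d$. By \eqref{rank},
\begin{equation}\label{rank2}
d\bigl(\mu_{\eta,\eta'},\mu^{(k)}_{\eta,\eta'}\bigr)\le\frac2{n\min(\eta,\eta')} .
\end{equation}
Finally, for $R\ge1$ let $\cK_R$ be the weakly compact set of laws on $\{\Re u\ge0\}^2$ both of whose marginals $\lambda$ satisfy
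$$
\int|u|\,d\lambda\le R,\qquad\int\min(1,\Re u)\,d\lambda\ge1/R .
$$

The first lemma linearizes a quadratic form by a Gaussian vector, a device used for L\'evy matrices in \cite{BG1}.

\begin{lemma}[Small balls]\label{ball}
Let $B$ be a real positive semidefinite matrix, let $\beta>0$, and let $I$ be a set of indices with $\beta^2\le B_{kk}\le1$ for $k\in I$. Put $m:=\sum_{k\in I}B_{kk}$. For $t\ge1/\beta$,
$$
P(x^TBx\le t^{-2})\le C\exp\Bigl(-c\,\frac mn(\beta t)^\kappa\Bigr)+C\exp\Bigl(-\frac{cm}{1+\|B\|}\Bigr).
$$
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $\xi$, and let $\xi'$ be an independent copy of $\xi$. Then
$$
1-|\varphi(y)|^2=\E[1-\cos y(\xi-\xi')]\ge cP(2<|y\xi|\le3)P(|y\xi'|\le1).
$$
Hence $|\varphi(y)|\le\exp(-cP(|y\xi|>1))$ for $|y|\le y_0$, with some $y_0>0$. Potter's bounds yield
\begin{equation}\label{cf}
|\varphi(y)|\le e^{-cy^2}\quad(|y|\le y_0),\qquad|\varphi(y/b_n)|\le e^{-c|y|^\kappa/n}\quad(1\le|y|\le y_0b_n).
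\end{equation}
Let $Y$ be a centered Gaussian vector with covariance $B$. Then
\begin{equation}\label{lin}
P(x^TBx\le t^{-2})\le2\,\E e^{-t^2x^TBx/2}\le2\,\E\prod_k|\varphi(tY_k/b_n)| .
\end{equation}
Put $\chi(y):=(1-||y|-2|)_+$ and $F:=\bigl(\sum_{k\in I}B_{kk}\,\chi(Y_k/\sqrt{B_{kk}})^2\bigr)^{1/2}$. This is a $\|B\|^{1/2}$-Lipschitz function of a standard Gaussian vector, and $\E F^2=c_0m$ with an absolute $c_0>0$. By Gaussian concentration, $F^2\ge c_0m/4$ outside an event of probability $Ce^{-cm/\|B\|}$. In that case the set $J$ of non-zero terms of $F^2$ satisfies
$$
|J|\ge cm,\qquad\sum_{k\in J}Y_k^2\ge cm,\qquad\beta\le|Y_k|\le3\quad(k\in J).
$$
For $t\le y_0b_n/3$ we insert the second bound of \eqref{cf} into \eqref{lin}. For $t=y_0b_n/3$ the first bound shows that the product is at most $e^{-cm}$, and larger $t$ follow by monotonicity.
\end{proof}

\begin{lemma}[Adding one row]\label{row}
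For each $n$ fix the minor $H^{(1)}$ and $\eta,\eta'\in[n^{-4/5},1]$.

(1) If $\mu^{(1)}_{\eta,\eta'}\in\cK_R$, then $\E'|\Sigma(\eta)|^p+\E'|\Sigma(\eta')|^p\le C_{p,R}$ for every real $p\le\kappa/4$.

(2) Suppose that the measures $\mu^{(1)}_{\eta,\eta'}$ have bounded first moments and converge weakly to $\mu$, and that $(\eta,\eta')\to\eta_\infty\in[0,1]^2$. Then $(\Sigma(\eta),\Sigma(\eta'))$ converges in distribution to $\eta_\infty+\Sigma_\mu$.
\end{lemma}

\begin{proof}
In this proof $u_k$ and $v_k=(u_k(\eta),u_k(\eta'))$ refer to the minor, and in both parts $\sum_k|u_k|\le Cn$. The off-diagonal part $O$ of $U^{(1)}$ satisfies $\|O\|\le2/\eta$ and $\|O\|_{HS}^2\le\sum_k\Re u_k/\eta\le Cn/\eta$. For $T\ge1$ let $\tilde x_k:=x_k1_{\{|x_k|\le T\}}$, and write $\tilde x=\hat x+m\one$ with $\hat x$ centered. Taking second moments of $\hat x^TO\hat x$ and $\one^TO\hat x$, we obtain from \eqref{kar}
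\begin{equation}\label{off}
\E'|\tilde x^TO\tilde x|\le\frac{CT^2}{\sqrt{n\eta}}+\frac{CT|m|}\eta+\frac{2nm^2}\eta\le T^2n^{-1/10+o(1)} .
\end{equation}
Moreover $x=\tilde x$ and $|h|\le T$ outside an event of probability $CT^{-\kappa}$.

(1) We have $\E'\sum_k\tilde x_k^2|u_k|\le CT^2$. Together with \eqref{off} this gives $P'(|\Sigma|>3T^3)\le CT^{-\kappa}$, which settles $0\le p\le\kappa/4$. At least $n/(4R)$ indices satisfy $1/(2R)\le\Re u_k\le4R^2$. Lemma \ref{ball} for $B=\Re U^{(1)}/(4R^2)$ therefore gives
$$
P'(\Re\Sigma\le t^{-2})\le Ce^{-ct^\kappa}+Ce^{-cn\eta}.
$$
Since $\Re\Sigma\ge\eta\ge n^{-4/5}$, all negative moments are bounded.

(2) By \eqref{off}, $ih+x^TOx\to0$ in probability, so it suffices to treat $\sum_kx_k^2v_k$. By \eqref{kar},
$$
\Psi_n(\theta):=n\,\E\bigl[1-e^{i\theta h^2}\bigr]\to\Psi(\theta):=\int(1-e^{i\theta w})\,\nu(dw)
$$
locally uniformly in $\theta\in\R$, and $|\Psi_n(\theta)|\le C(1+|\theta|^{\kappa'})$ for any fixed $\kappa'\in(\kappa,1)$. Let $\theta$ now be a real linear form on $\C^2$. The bound on the first moments gives $\frac1n\sum_k\Psi_n(\theta(v_k))\to\int\Psi\circ\theta\,d\mu$, and each summand $\frac1n\Psi_n(\theta(v_k))$ is $O(n^{-1/5})$. Hence
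$$
\prod_k\Bigl(1-\frac1n\Psi_n(\theta(v_k))\Bigr)\to\exp\Bigl(-\int\Psi\circ\theta\,d\mu\Bigr)=\E e^{i\theta(\Sigma_\mu)} .\qedhere
$$
\end{proof}

For $s<\kappa$ put $Z_n(s,\eta):=\E e^{sL_n(\eta)}$, which is finite by \eqref{Xi}, \eqref{schur} and \eqref{crude}. Let $P_s$ be the measure with density $e^{sL_n(\eta)}/Z_n(s,\eta)$. It is invariant under permutations of the indices.

\begin{lemma}[Mellin transform of the regularized determinant]\label{mellin}
For every compact $J\subset(-\infty,\kappa)$ there is $C$ such that, for all fixed $s\in J$ and $\eta\in(0,1]$,
\begin{equation}\label{free}
\limsup_{n\to\infty}\Bigl|\frac1n\log Z_n(s,\eta)-\Lambda(s)\Bigr|\le C|s|\eta ,
\end{equation}
\begin{equation}\label{start}
\limsup_{n\to\infty}\E_s|u_1|\le C,\qquad\liminf_{n\to\infty}\E_s\min(1,\Re u_1)\ge1/C .
\end{equation}
\end{lemma}

\begin{proof}
Given the minor, the first row has under $P_s$ the density $|\Sigma|^s/\E'|\Sigma|^s$ with respect to $P'$. By \eqref{Xi} and \eqref{crude}, the denominator lies between two positive constants depending on $\eta$, and the density is bounded in $L^p(P')$ for some $p>1$. Thus an event whose $P'$-probability is small uniformly in the minor has small $P_s$-probability.

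\emph{Step 1: $\E_s|\Im u_1|\to0$.} Call row $j$ good if
$$
|H_{jj}|\le\delta,\quad\max_k|H_{jk}|\le T,\quad\#\{k:|H_{jk}|>\delta\}\le T,\quad\sum_kH_{jk}^21_{\{|H_{jk}|\le\delta\}}\le\varepsilon .
$$
Given $\varepsilon$, by \eqref{kar} we can choose $\delta$ and then $T$ so that a row is good with $P_s$-probability at least $1-\varepsilon$. Let $\tilde H$ arise from $H$ by setting to zero all other rows and columns, and all entries of modulus at most $\delta$. Then $H-\tilde H$ is the sum of a matrix of expected rank at most $2\varepsilon n$ and a matrix of squared Hilbert--Schmidt norm at most $\varepsilon n$. Hence $\E_s\|U-\tilde U\|_1\le C_\eta\sqrt\varepsilon\,n$.

The graph of $\tilde H$ has no loops and degrees at most $T$, and $\|\tilde H\|\le T^2$. Fix $D$. If the vertex $1$ lies on a cycle of length at most $D$, then two of its neighbours are joined in the minor by a path of length at most $D$ along entries of modulus larger than $\delta$, through vertices with at most $T$ such entries. The minor has $O(n)$ such pairs, and each is adjacent to $1$ with $P'$-probability $O(n^{-2})$. So under $P_s$ the expected number of vertices on such cycles is $o(n)$, and the same holds for the vertices within distance $D$ of them. For every other vertex $j$, the $(j,j)$ entry of any odd polynomial in $\tilde H$ of degree at most $D$ vanishes. Now $\Im\tilde U=-\tilde H(\eta^2+\tilde H^2)^{-1}$ is an odd function of $\tilde H$. Uniform approximation on $[-T^2,T^2]$ gives $\E_s|\Im\tilde u_1|\to0$, and $\varepsilon$ was arbitrary.

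\emph{Step 2: a scalar equation.} Let $z_n:=\frac1n\sum_j|u_j^{(1)}|^\kappa$. By \eqref{rank} it differs from $\frac1n\sum_j|u_j|^\kappa$ by at most $(n\eta)^{-\kappa}$. Let $f$ be continuous on $\{\Re\zeta\ge\eta\}$ with $f(\zeta)=O(|\zeta|^p)$ for some $p<\kappa$. Then
\begin{equation}\label{cond}
\E'f(\Sigma)-\E_Sf\bigl(\eta+z_n^{1/\kappa}S\bigr)\to0\quad\text{in $P_s$-probability},
\end{equation}
where $\E_S$ integrates over $S$. Indeed, consider deterministic minors with $\frac1n\sum_j|\Im u_j^{(1)}|\to0$. Every subsequence has a further subsequence along which the empirical measures converge to a law on $[0,1/\eta]$. There Lemma \ref{row}(2) and \eqref{stable} apply, and \eqref{crude} gives uniform integrability. With Step 1 this proves \eqref{cond}.

Put $M_p(z):=\E(\eta+z^{1/\kappa}S)^p$ and $g(z):=z-M_{s-\kappa}(z)/M_s(z)$, a continuous function on $[0,\eta^{-\kappa}]$. By permutation invariance and \eqref{cond},
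$$
\E_s[g(z_n)z_n]=\E_s[g(z_n)|u_1|^\kappa]+o(1)=\E_s\Bigl[g(z_n)\frac{M_{s-\kappa}(z_n)}{M_s(z_n)}\Bigr]+o(1).
$$
Thus $\E_sg(z_n)^2\to0$, and the distance from $z_n$ to the zeros of $g$ tends to zero in $P_s$-probability.

Let $z$ be such a zero. Then $z>0$, and with $r:=\eta z^{-1/\kappa}$ the equation becomes
$$
z^2=\frac{\E(r+S)^{s-\kappa}}{\E(r+S)^s}.
$$
The ratio $(r+S)/(1+r)$ lies between $1$ and $S$. So $\E(r+S)^p$ is comparable to $(1+r)^p$, locally uniformly in $p<\kappa$. It follows that $\eta^2=r^2z^{2/\kappa}\ge cr^2/(1+r)$, whence $r\le C\eta$. It also follows that $|\partial_r\log\E(r+S)^p|\le C|p|$. Therefore
\begin{equation}\label{zeros}
z^2=\frac{\E S^{s-\kappa}}{\E S^s}\,e^{O(\eta)},\qquad\log M_s(z)=\Lambda(s)+\frac s\alpha+O(|s|\eta),
\end{equation}
where we used \eqref{LambdaS}. In particular $c\le z\le C$ independently of $\eta$, and \eqref{start} follows from \eqref{cond}.

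\emph{Step 3: the recursion.} The matrix $(b_n/b_{n-1})H^{(1)}$ is distributed as $H_{n-1}$ under $P$, and we use it to realize $L_{n-1}(\eta)$. The derivative of $\log|\eta+it\lambda|$ with respect to $\log t$ is $1-\eta^2/(\eta^2+t^2\lambda^2)$. So \eqref{smooth} and \eqref{schur} give, with a deterministic bound on the error,
$$
L_{n-1}(\eta)-L_n(\eta)=-\log|\Sigma|+\frac{1-\vartheta}\alpha+o(1),\qquad\vartheta:=\frac\eta n\sum_j\Re u^{(1)}_j\in[0,1].
$$
By \eqref{start}, $\E_s\vartheta\le C\eta+o(1)$. With \eqref{cond} and \eqref{zeros} we conclude that
$$
\frac{Z_{n-1}(s,\eta)}{Z_n(s,\eta)}=(1+o(1))\,\E_s\Bigl[\frac{e^{s(1-\vartheta)/\alpha}}{\E'|\Sigma|^s}\Bigr]=\exp\bigl(-\Lambda(s)+O(|s|\eta)+o(1)\bigr).
$$
Taking Ces\`aro means of the logarithms proves \eqref{free}.
\end{proof}

Jensen's inequality gives $s\,\E L_n(\eta)\le\log Z_n(s,\eta)$. Letting $s\to0$ from both sides, we obtain for fixed $\eta\in(0,1]$
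\begin{equation}\label{mean}
\limsup_{n\to\infty}\Bigl|\frac1n\E L_n(\eta)-\ell\Bigr|\le C\eta .
\end{equation}

\section{The resolvent near the origin}

For $\mu\in\cK_R$ both coordinates of $\Sigma_\mu$ have a positive real part, by \eqref{stable}. Let $\cT\mu$ be the law of $1/\Sigma_\mu$, the inverse being taken in each coordinate. This is the recursion of \cite{BCC} at the origin, for two copies driven by the same Poisson process. Put $c_*:=\E S^{-\kappa}$, and let $\mu_*$ be the law of $(y,y)$ with $y=c_*^{-1/\alpha}/S$.

Convexity inequalities in the half-plane are a known tool for recursions on trees, see Froese, Hasler and Spitzer \cite{FHS}. In our setting \eqref{stable} turns them into equalities.

\begin{lemma}[Uniqueness]\label{unique}
If $\mu\in\cK_R$ and $\cT\mu=\mu$, then $\mu=\mu_*$.
\end{lemma}

\begin{proof}
Write $v_k=(u_k,u_k')$, $k\ge1$, for the marks and $(u_0,u_0'):=1/\Sigma_\mu$. All these pairs have law $\mu$, so their coordinates have positive real parts. Put $p_k:=\Re u_k$ and $q_k:=|u_k|^2/\Re u_k$. By the Cauchy--Schwarz inequality,
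$$
\frac1{q_0}=\sum_{k\ge1}w_kp_k,\qquad\frac1{p_0}=\frac{|\sum_{k\ge1}w_ku_k|^2}{\sum_{k\ge1}w_kp_k}\le\sum_{k\ge1}w_kq_k .
$$
Let $\bar p:=\E p_0^\kappa\in(0,\infty)$ and $\bar q:=\E q_0^\kappa$. By \eqref{stable} the first relation gives $\bar q=c_*/\bar p$. Therefore
$$
\E\Bigl(\sum_{k\ge1}w_kq_k\Bigr)^{-\kappa}=c_*/\bar q=\E p_0^\kappa,
$$
and the inequality is almost surely an equality. This means that $u_k/p_k$ does not depend on $k\ge1$. The marks are independent, so $\arg u_k$ is a constant $\theta\in(-\frac\pi2,\frac\pi2)$. But then $\arg u_0=-\theta$, and hence $\theta=0$. The same applies to the second coordinate.

Now let $p_k:=\min(u_k,u_k')$ and $q_k:=\max(u_k,u_k')$, with $\bar p$ and $\bar q$ as before. Then
$$
\frac1{q_0}\ge\sum_{k\ge1}w_kp_k,\qquad\frac1{p_0}\le\sum_{k\ge1}w_kq_k .
$$
These give $\bar p\bar q\le c_*$ and $\bar p\bar q\ge c_*$, so both are equalities. Thus the differences $u_k-u_k'$, $k\ge1$, do not take both signs. If, say, $u\ge u'$ holds $\mu$-almost surely, then $u_0\le u_0'$, and hence $u=u'$. Finally $u_0$ is distributed as $\bar p^{-1/\kappa}/S$ with $\bar p^2=c_*$.
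\end{proof}

The bounded differences inequality and \eqref{rank2} give concentration with probability $1-e^{-cn\eta^2}$, which is useless for $\eta\le n^{-1/2}$. We gain a factor $1/\eta$ by proving the fixed point equation under a weak change of measure. This is related to Chatterjee's treatment of mean field equations \cite{Ch}.

\begin{lemma}[Local law]\label{local}
For every $\varepsilon>0$ there are $\eta_0,c>0$ such that, for large $n$ and $n^{-4/5}\le\eta\le\eta'\le\eta_0$,
$$
P\bigl(d(\mu_{\eta,\eta'},\mu_*)>\varepsilon\bigr)\le e^{-cn\eta}.
$$
\end{lemma}

\begin{proof}
We first show that for every $R$ and $\varepsilon$ there are $\eta_0,c>0$ such that, in the stated range,
\begin{equation}\label{key}
P\bigl(\mu_{\eta,\eta'}\in\cK_R,\ d(\mu_{\eta,\eta'},\mu_*)>\varepsilon\bigr)\le e^{-cn\eta}.
\end{equation}
Otherwise this probability is $e^{-o(n\eta)}$ along a sequence with $n\to\infty$ and $\eta'\to0$. Write $\mu_n:=\mu_{\eta,\eta'}$. In a metric for weak convergence, cover $\cK_R$ by at most $n$ balls whose radius tends to zero, and pass to a subsequence. We obtain a law $\mu\in\cK_R$ and sets $\mathcal M_n\subset\cK_R\cap\{d(\cdot,\mu_*)>\varepsilon\}$ which shrink to $\mu$ in the weak topology, with
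$$
P(\mu_n\in\mathcal M_n)=n\,e^{-\delta_n^2n\eta},\qquad0<\delta_n\to0 .
$$
Let $\varrho:=d(\mu_n,\mathcal M_n)$, and let $\tilde P$ be the probability measure with density proportional to $e^{-\delta_nn\eta\varrho}$. It is permutation invariant, and $\tilde P(\varrho>\delta_n)\le1/n$. By \eqref{rank2}, the conditional density of the first row with respect to $P'$ lies between $e^{-4\delta_n}$ and $e^{4\delta_n}$.

Outside an event of $\tilde P$-probability $1/n$, the minor satisfies $d(\mu_n^{(1)},\mathcal M_n)\le\delta_n+2/(n\eta)$. For such minors $\mu_n^{(1)}$ lies in $\cK_{2R}$ and converges weakly to $\mu$. Let $f$ be a Lipschitz function on $\C^2$, possibly unbounded. We apply Lemma \ref{row} to these minors, its first part giving uniform integrability. On the exceptional event we use $|u_1|\le1/\eta=o(n)$. This yields
\begin{equation}\label{fix}
\tilde\E\int f\,d\mu_n=\tilde\E f\bigl(u_1(\eta),u_1(\eta')\bigr)\to\int f\,d\cT\mu .
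\end{equation}
For bounded $f$ the left side tends to $\int f\,d\mu$. Hence $\mu=\mu_*$ by Lemma \ref{unique}, and $\mu_n\to\mu_*$ weakly in $\tilde P$-probability. With $f(v)=(|v|-T)_+$ and $T$ large, \eqref{fix} improves this to $d(\mu_n,\mu_*)\to0$ in $\tilde P$-probability. This contradicts $d(\mu_n,\mu_*)\ge\varepsilon-\varrho$ and proves \eqref{key}.

Call $\eta$ $R$-regular if $\mu_{\eta,\eta}\in\cK_R$. From $|\partial_\eta u_j|=|(U^2)_{jj}|\le\Re u_j/\eta$ we see that $|u_j|$ and $\Re u_j$ change by a factor at most $2$ on $[\eta/2,\eta]$. So if $\eta$ is $R$-regular, every point of this interval is $2R$-regular. Fix $R_0$, at least twice the constant in \eqref{start} for $s=0$, such that $\cK_{R_0}$ contains all laws on $\{\Re u\ge0\}^2$ within some distance $\varepsilon_0>0$ of $\mu_*$.

We may assume $\varepsilon\le\varepsilon_0$. Take $\eta_0\le1$ from \eqref{key} with $R=2R_0$. The vectors $(H_{jl})_{j\le l}$, $1\le l\le n$, are independent. By \eqref{start}, \eqref{rank} and the bounded differences inequality, $\eta_0$ is $R_0$-regular with probability at least $1-e^{-cn}$. Now apply \eqref{key} successively at the points $2^{-j}\eta_0\ge\eta$. All of them are $R_0$-regular, outside an event of probability $Ce^{-cn\eta}\log n$. In that case $\mu_{\eta,\eta'}\in\cK_{2R_0}$, and one more application of \eqref{key} ends the proof.
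\end{proof}

We keep the constants $R_0$ and $\varepsilon_0$. The next lemma says that the generating function of $\bar L_n(\eta):=L_n(\eta)-\E L_n(\eta)$ is nearly quadratic for arbitrarily small arguments, and that its curvature is the one predicted by $\Lambda$.

\begin{lemma}[Bounds for the generating function]\label{gauss}
For every $\varepsilon>0$ there are $\eta_0,c>0$ with the following property. For large $n$ and $n^{-4/5}\le\eta\le\eta_0$ there is a variable $X$, on an extension of the probability space, such that
$$
P\bigl(X\ne\bar L_n(\eta)\bigr)\le e^{-cn\eta},\qquad\Bigl|\log\E e^{sX}-\frac{n\sigma^2s^2}2\Bigr|\le\varepsilon ns^2\quad\text{for }|s|\le c .
$$
\end{lemma}

\begin{proof}
Let $\varepsilon$ be small. In this proof $C$ does not depend on $\varepsilon$, while $c$ may. Let $\E_k$ be the conditional expectation given the $\sigma$-field $\mathcal F_k$ of the upper left $k\times k$ corner. With $\phi_k(\eta):=-\log|u_k(\eta)|$, formula \eqref{schur} gives the usual martingale decomposition (compare \cite{BGM})
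$$
\bar L_n(\eta)=\sum_{k=1}^nD_k(\eta),\qquad D_k(\eta):=(\E_k-\E_{k-1})\phi_k(\eta).
$$

\emph{Step 1: reduction to a fixed scale.} Let $\mathcal G_k:=\{d(\mu^{(k)}_{\eta,\eta_0},\mu_*)\le\delta\}$ with $\delta\le\varepsilon_0$. On $\mathcal G_k$, Lemma \ref{row}(1) gives $\E'e^{\kappa|\phi_k|/4}\le C$ at both $\eta$ and $\eta_0$. If $\delta$ and $\eta_0$ are small enough, we also have on $\mathcal G_k$
$$
\E'|\phi_k(\eta)-\phi_k(\eta_0)|^2\le\varepsilon^2 .
$$
Indeed, the two coordinates of $\Sigma_{\mu_*}$ are equal, so a sequence of counterexamples with $\delta,\eta_0\to0$ and $n\to\infty$ would contradict Lemma \ref{row}. We fix $\delta$, and then fix $\eta_0$ so small that Lemma \ref{local} gives $P(\mathcal G_k^c)\le e^{-cn\eta}$.

For every minor, \eqref{crude} gives $\E'e^{\kappa|\phi_k|/4}\le n$. The event $\{P(\mathcal G_k^c\,|\,\mathcal F_{k-1})\le n^{-2}\}$ fails with probability at most $n^2e^{-cn\eta}$. On this event, Jensen's inequality and the Cauchy--Schwarz inequality give
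\begin{equation}\label{m1}
\E_{k-1}e^{\kappa|D_k(\eta)|/4}\le C,\qquad\bigl|\E_{k-1}D_k(\eta)^2-\E_{k-1}D_k(\eta_0)^2\bigr|\le C\varepsilon .
\end{equation}

\emph{Step 2: concentration at the fixed scale.} Let $\hat x$ be the truncated and centered $k$th row, as in the proof of Lemma \ref{row}, and put
$$
\hat\phi_k:=\min\bigl(T,\log|\eta_0+\hat x^TU^{(k)}(\eta_0)\hat x|\bigr)\in[\log\eta_0,T].
$$
The centering changes the vector by $o(1)$ in norm. Both $|\hat\phi_k|$ and $|\phi_k(\eta_0)|$ are at most $C_{\eta_0}\log(2\Xi)$. Hence $\E'|\phi_k(\eta_0)-\hat\phi_k|^2\to0$ as $n\to\infty$ and then $T\to\infty$, uniformly in the minor. For a suitable fixed $T$, the variable $\E_{k-1}D_k(\eta_0)^2$ is therefore within $\varepsilon$ of
$$
\E_{k-1}(\E_k\hat\phi_k)^2-(\E_{k-1}\hat\phi_k)^2 .
$$
Changing one of the vectors $(H_{jl})_{j\le l}$, $l<k$, changes $U^{(k)}(\eta_0)$ by a matrix $Q$ with $\|Q\|_1\le2/\eta_0$. It changes $\hat\phi_k$ by at most $|\hat x^TQ\hat x|/\eta_0$, and $\E'|\hat x^TQ\hat x|\le CT^2\|Q\|_1/n$. So the last display has bounded differences of order $1/n$. With $\tau_k:=\E D_k(\eta_0)^2$ we obtain
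\begin{equation}\label{m2}
\bigl|\E_{k-1}D_k(\eta_0)^2-\tau_k\bigr|\le3\varepsilon
\end{equation}
with probability at least $1-2e^{-cn}$.

Let $\mathcal A_k\in\mathcal F_{k-1}$ be the event that \eqref{m1} and \eqref{m2} hold. It is not empty, so $\tau_k\le C$. With independent standard Gaussian variables $G_k$ put
$$
X:=\sum_{k=1}^n\bigl(D_k(\eta)1_{\mathcal A_k}+\sqrt{\tau_k}\,G_k1_{\mathcal A_k^c}\bigr),\qquad\tau:=\frac1n\sum_{k=1}^n\tau_k .
$$
Then $P(X\ne\bar L_n(\eta))\le e^{-cn\eta}$. By Taylor's formula, the conditional moment generating function of the $k$th summand is $\exp(\frac12s^2\tau_k+O(\varepsilon s^2))$ for $|s|\le\varepsilon$, with a deterministic bound on the error. Therefore
\begin{equation}\label{m3}
\bigl|\log\E e^{sX}-\tfrac12n\tau s^2\bigr|\le C\varepsilon ns^2,\qquad|s|\le\varepsilon .
\end{equation}

\emph{Step 3: identification of $\tau$.} The number $\tau$ does not depend on $\eta$. So we may compute it by taking $\eta=s^{3/2}$, where $s>0$ is fixed and small in terms of $\varepsilon$. By \eqref{free} and \eqref{mean},
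$$
\frac1n\log\E e^{s\bar L_n(\eta)}=\frac{\sigma^2s^2}2+O(s^{5/2})+o(1),
$$
and likewise $\E e^{2s\bar L_n(\eta)}\le e^{Cns^2}$ for large $n$. The Cauchy--Schwarz inequality gives
$$
\bigl|\E e^{sX}-\E e^{s\bar L_n(\eta)}\bigr|\le2\exp\bigl(Cns^2-\tfrac12cns^{3/2}\bigr)\to0 .
$$
Both expectations are at least one. Comparing with \eqref{m3} we find $|\tau-\sigma^2|\le C\varepsilon$ for large $n$, and the lemma follows after renaming $\varepsilon$.
\end{proof}

\section{Small eigenvalues}

To pass from $L_n(\eta)$ to $L_n(0)$ we expose the last rows one at a time, and let each of them remove one small eigenvalue. This is a quantitative form of the rank increment argument of Costello, Tao and Vu \cite{CTV}. The third part of the next lemma is a version of their quadratic Littlewood--Offord inequality.

\begin{lemma}[Quadratic forms]\label{quad}
Let $\zeta$ be a vector of at most $n$ independent copies of $\xi$, let $N$ be real symmetric with $\|N\|\ge1/2$, let $b\in\R$, and put $q:=|\zeta^TN\zeta-b|$.

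(1) We have $P(q>n^{-2})\ge c$.

(2) If $\xi$ has a bounded density, then $P(q\le t)\le C(nt)^{1/4}$ for all $t>0$.

(3) If all rows of $N$ have norm at most $n^{-1/6}$, then $P(q\le n^{-2})\le Cn^{-1/48}$.
\end{lemma}

\begin{proof}
Some entry satisfies $|N_{kl}|\ge1/(2n)$. Fix three points in the support of $\xi$. A polynomial of degree at most two in two variables whose largest coefficient has modulus one has modulus at least $c$ at one of the nine resulting grid points. The same then holds, with $c/2$, on a neighbourhood of fixed size. Conditioning on all coordinates except $k$ and $l$ proves (1).

Let $I$ be a set of indices and $\zeta'$ an independent copy of $\zeta$. Put $y_j:=\sum_{l\notin I}N_{jl}(\zeta_l-\zeta_l')$ for $j\in I$. By the Cauchy--Schwarz inequality, $P(q\le t)^2$ is at most the probability that $q\le t$ holds both before and after the coordinates outside $I$ are resampled. Subtracting the two forms gives
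\begin{equation}\label{dec}
P(q\le t)^2\le\E\sup_{b'\in\R}P\Bigl(\Bigl|\sum_{j\in I}y_j\zeta_j-b'\Bigr|\le t\ \Big|\ y\Bigr).
\end{equation}

(2) If $k=l$, condition on the other coordinates. The admissible values of $\zeta_k$ then form a set of measure at most $C\sqrt{nt}$. If $k\ne l$, take $I=\{k\}$. The right side of \eqref{dec} is at most $P(|y_k|\le r)+Ct/r\le Cnr+Ct/r$, and we choose $r=\sqrt{t/n}$.

(3) We use the Kolmogorov--Rogozin inequality \cite{Pe} in the following form. If at least $m$ coefficients of a linear form in $\zeta$ have modulus at least $t$, then the form falls into any given interval of length $2t$ with probability at most $C/\sqrt m$.

Call an entry of $N$ large if its modulus is at least $n^{-2}$, and let $m:=\lceil n^{1/12}\rceil$. At least $m$ rows contain $2m$ or more large entries. Otherwise we bound these rows and columns in Hilbert--Schmidt norm and the rest of $N$ by its row sums, and get
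$$
\|N\|\le2\sqrt m\,n^{-1/6}+2mn^{-1/6}+n^{-1}<1/2 .
$$
Let $I$ consist of $m$ such rows. Each has at least $m$ large entries outside $I$, so $P(|y_j|\le n^{-2})\le C/\sqrt m$ for $j\in I$. By Markov's inequality, at least half of the $|y_j|$ exceed $n^{-2}$ outside an event of probability $C/\sqrt m$. Thus the right side of \eqref{dec} is at most $C/\sqrt m$ for $t=n^{-2}$.
\end{proof}

Fix $R\ge1$, let $n^{-3/4}\le\eta\le1/(8R)$, and put $K:=\lceil Rn\eta\rceil$. We realize $M_{n-K}$ as the upper left corner of $M_n$. Define
\begin{equation}\label{B}
\mathcal B:=\Bigl\{\sum_\lambda\frac{\eta^2}{\eta^2+\lambda^2}\le\frac K2,\quad L_{n-K}(\eta)\le Rn\Bigr\},
\end{equation}
where $\lambda$ runs through the eigenvalues of $H_{n-K}$. The sum equals $\eta\sum_j\Re u_j(\eta)$ for that matrix.

\begin{lemma}[Removing the regularization]\label{remove}
There is a constant $C_R$ such that the following hold with $\Delta:=C_R\,n\eta\log(1/\eta)$.

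(1) On $\mathcal B$ we have $P\bigl(L_n(0)\ge L_{n-K}(\eta)-\Delta\,\big|\,M_{n-K}\bigr)\ge c$.

(2) The event $\mathcal B\cap\{L_n(0)<L_{n-K}(\eta)-\Delta\}$ has probability at most $n^{-1/50}$ if $\eta\le n^{-1/2}$. It has probability at most $e^{-K}$, for all admissible $\eta$, if $\xi$ has a bounded density.

(3) We have $P\bigl(L_n(\eta)>L_{n-K}(\eta)+\Delta\bigr)\le e^{-K}$.
\end{lemma}

\begin{proof}
For $0\le j\le K$ let $A_j:=M_{n-j}/b_n$. By \eqref{smooth}, $A_K$ is $H_{n-K}$ multiplied by a factor $e^{O(K/n)}$. By \eqref{schur} and \eqref{crude}, each of the last $K$ rows multiplies $|\det(\eta+iA_j)|$ by at most $\Xi/\eta$, with independent variables $\Xi$. Part (3) follows from \eqref{Xi} and Markov's inequality.

Let $V_j$ be the product of all but the $j$ smallest singular values of $A_j$. Then $\log V_0=L_n(0)$. On $\mathcal B$ at most $K$ eigenvalues of $H_{n-K}$ lie in $[-\eta,\eta]$. For $|\lambda|>\eta$ we have $\log|\eta+i\lambda|-\log|\lambda|\le\eta^2/(\eta^2+\lambda^2)$. The $K$ eigenvalues of smallest modulus contribute at most $\frac K{n-K}L_{n-K}(\eta)\le2RK$ to $L_{n-K}(\eta)$. Hence
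\begin{equation}\label{VK}
\log V_K\ge L_{n-K}(\eta)-C_RK\quad\text{on }\mathcal B .
\end{equation}

\emph{One step.} Let $\lambda_a$ be the eigenvalues of $A_j$, ordered by increasing modulus, and $e_a$ its orthonormal eigenvectors. Let $(x,h)$ be the last column of $A_{j-1}$. We claim that $V_{j-1}\ge\rho_jV_j$ with the following variables $\rho_j$.

For $j\ge2$ let $\Pi'$ and $\Pi''$ project onto the spans of the $e_a$ with $a\le j$ odd and even, respectively, and put $\rho_j:=\|\Pi'x\|\,\|\Pi''x\|$. Suppose $\rho_j\ne0$. Let $E'$ have as columns the $e_a$ with $a>j$, the vector $\Pi'x/\|\Pi'x\|$, and the last coordinate vector. Define $E''$ in the same way with $\Pi''$. Both matrices have orthonormal columns, so
$$
|\det(E'^{\,T}A_{j-1}E'')|\le V_{j-1}.
$$
The row belonging to $\Pi'x$ has only one non-zero entry, namely $\|\Pi'x\|$ in the last position. The column belonging to $\Pi''x$ has only the entry $\|\Pi''x\|$ in the last position. So the left side equals $\rho_jV_j$. Note that
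$$
\rho_j\ge|x^TN_jx|,\qquad N_j:=\tfrac12(e_1e_2^T+e_2e_1^T).
$$
For $j=1$, the identity $\det A_0=h\det A_1-x^T\operatorname{adj}(A_1)x$ gives $V_0=\rho_1V_1$ with
$$
\rho_1:=|x^TN_1x-\lambda_1h|,\qquad N_1:=e_1e_1^T+\sum_{a\ge2}\frac{\lambda_1}{\lambda_a}e_ae_a^T\qquad(0/0:=0).
$$
In all cases $\|N_j\|\ge1/2$, so Lemma \ref{quad} provides lower bounds for $b_n^2\rho_j$, given $A_j$ and $h$.

For a projection $\Pi$ of rank $r$, the diagonal entries that are at least $r/(2n)$ add up to at least $r/2$. We apply Lemma \ref{ball} to $\Pi'$ and $\Pi''$ with $\beta^2=r/(2n)$ and $r\ge j/3$. With $\theta_j:=(j/n)^{4/\kappa}$ this gives
\begin{equation}\label{rho}
P(\rho_j\le t\theta_j\,|\,A_j)\le Ct+Ce^{-cj},\qquad t>0,
\end{equation}
which is trivially true for $j=1$ as well. Since $\sum_{j\le K}\log(1/\theta_j)\le C_Rn\eta\log(1/\eta)$, in view of \eqref{VK} it remains to bound
$$
Y:=\sum_{j=1}^K\log_+(\theta_j/\rho_j)
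$$
by a multiple of $K\log(1/\eta)$. Put $\theta_0:=n^{-2}\theta_1$ and $\mathcal R:=\{\min_j\rho_j>\theta_0\}$. Note that $\theta_0\le n^{-2}b_n^{-2}$.

\emph{Proof of (1).} By \eqref{rho} and Lemma \ref{quad}(1),
$$
P(\rho_j>\theta_0\,|\,A_j)\ge\max\bigl(c,\,1-Cn^{-2}-Ce^{-cj}\bigr).
$$
Multiplying these bounds gives $P(\mathcal R\,|\,A_K)\ge c_0>0$. Integrating \eqref{rho} gives
$$
\E[Y1_{\mathcal R}\,|\,A_K]\le\sum_{j\le K}\bigl(C+Ce^{-cj}\log n\bigr)\le CK .
$$
So $Y\le2CK/c_0$ with conditional probability at least $c_0/2$.

\emph{Proof of (2) for a bounded density.} By Lemma \ref{quad}(2), the probability in \eqref{rho} is also at most $n^Ct^{1/4}$. It is therefore at most $Ct+n^Ce^{-cj}t^{1/8}$. Hence
$$
\E e^{Y/16}\le\prod_{j\le K}\bigl(C+n^Ce^{-cj}\bigr)\le e^{CK+C\log^2n}.
$$
As $K\ge n^{1/4}$, Markov's inequality gives the claim.

\emph{Proof of (2) for $\eta\le n^{-1/2}$.} On $\mathcal R$ we have $Y\le CK\log n\le2CK\log(1/\eta)$. So it suffices to show $P(\mathcal R^c)\le n^{-1/50}$. By \eqref{rho}, the indices $j>\log^2n$ contribute $O(1/n)$.

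Let $j\le\log^2n$. We pass to the scalar multiple $H_{n-j}$ of $A_j$, which leaves $N_j$ unchanged. Put $y:=n^{-1/2}$ and $y':=n^{-2/3}$. By Lemma \ref{local} and Lemma \ref{row}(1), with probability $1-O(1/n)$ both $y$ and $y'$ are $R_0$-regular and $\max_k|u_k(y)|\le n^{1/8}$. In that case $|\lambda_2|\le y$, since otherwise
$$
cny'\le\sum_a\frac{y'^2}{y'^2+\lambda_a^2}\le1+\frac{2y'^2}{y^2}\sum_a\frac{y^2}{y^2+\lambda_a^2}\le1+\frac{Cny'^2}y=o(ny').
$$
Consequently the squared norm of the $k$th row of $N_j$ is at most
$$
\sum_a\frac{2y^2}{y^2+\lambda_a^2}\,e_a(k)^2=2y\Re u_k(y)\le n^{-1/3}.
$$
Lemma \ref{quad}(3) gives $P(\rho_j\le\theta_0)\le Cn^{-1/48}$, and we sum over $j\le\log^2n$.
\end{proof}

\section{Limit theorems for the determinant}

A sequence $(Y_n)_n$ satisfies an MDP with speed $a_n^2$ and rate function $I$ if, for every Borel set $A$,
$$
-\inf_{\operatorname{int}A}I\le\liminf_{n\to\infty}\frac{\log P(Y_n\in A)}{a_n^2}\le\limsup_{n\to\infty}\frac{\log P(Y_n\in A)}{a_n^2}\le-\inf_{\operatorname{cl}A}I ,
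$$
see \cite{DZ}. Since $M_n$ may be singular, our variables take values in $[-\infty,\infty)$, and we set $I(-\infty)=\infty$. The quantities $b_n$, $\Lambda$, $\ell$, $\sigma$, $m_n$ and $W_n$ are those of \eqref{bn}--\eqref{Wn}.

\begin{theorem}[Moments and large deviations]\label{T1}
Let $M_n$ be a real symmetric matrix whose entries on and above the diagonal are iid and satisfy \eqref{ass}.

(1) Mellin transform: \quad For $0<s<\alpha/2$,
$$
\lim_{n\to\infty}\frac1n\log\E\bigl|\det(M_n/b_n)\bigr|^s=\Lambda(s).
$$

(2) Large deviations of the upper tail: \quad For every $t>\ell$,
$$
\lim_{n\to\infty}\frac1n\log P\bigl(\log|\det(M_n/b_n)|\ge nt\bigr)=-\sup_{0<s<\alpha/2}\bigl(st-\Lambda(s)\bigr).
$$
\end{theorem}

\begin{proof}
(1) The upper bound follows from $L_n(0)\le L_n(\eta)$ and \eqref{free}, letting $\eta\to0$.

For the lower bound take a fixed small $\eta$, and consider $P_s$ in dimension $n-K$. We claim that $P_s(\mathcal B)\ge1/2$ for large $n$, if $R$ is large in terms of $s$ and the law of $\xi$. The first condition in \eqref{B} is handled by \eqref{start} and Markov's inequality. For the second, fix $s'\in(s,\kappa)$ and apply \eqref{free} to
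$$
P_s\bigl(L_{n-K}(\eta)>Rn\bigr)\le e^{-(s'-s)Rn}\,\frac{Z_{n-K}(s',\eta)}{Z_{n-K}(s,\eta)} .
$$
Lemma \ref{remove}(1) now gives
$$
\E e^{sL_n(0)}\ge c\,e^{-s\Delta}\,\E\bigl[e^{sL_{n-K}(\eta)};\mathcal B\bigr]\ge\frac c2\,e^{-s\Delta}Z_{n-K}(s,\eta).
$$
By \eqref{free} the lower limit is at least $\Lambda(s)-C\eta\log(1/\eta)$, and we let $\eta\to0$.

(2) The upper bound is Markov's inequality. The function $\Lambda$ is analytic, and convex by \eqref{free}. It satisfies $\Lambda''(0)>0$ and $\Lambda(s)=-\frac12\log(\kappa-s)+O(1)$ as $s\uparrow\kappa$. Thus $\Lambda'$ maps $(0,\kappa)$ onto $(\ell,\infty)$. Given $t'>t$, choose $s$ with $\Lambda'(s)=t'$. By (1) and the exponential Markov inequality, $L_n(0)/n\to t'$ in probability under the measure with density proportional to $|\det H|^s$. Changing the measure back gives
$$
P(L_n(0)\ge nt)\ge\exp\bigl(-n(st'-\Lambda(s))-o(n)\bigr),
$$
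and we let $t'\downarrow t$.
\end{proof}

\begin{theorem}[Fluctuations and moderate deviations]\label{T2}
Let $M_n$ be as in Theorem \ref{T1}.

(1) Central limit theorem: \quad We have $m_n=n\log b_n+n\ell+o(n)$, and $W_n$ converges in distribution to $N(0,1)$.

(2) Moderate deviations of the upper tail: \quad If $1\ll a_n\ll\sqrt n$, then for every $t>0$
$$
\lim_{n\to\infty}\frac1{a_n^2}\log P(W_n\ge ta_n)=-\frac{t^2}2 .
$$

(3) Moderate deviation principle: \quad Suppose that $1\ll a_n\ll\sqrt{\log n}$, or that $\xi$ has a bounded density and $1\ll a_n\ll\sqrt n$. Then $(W_n/a_n)_n$ satisfies an MDP with speed $a_n^2$ and rate function $I(t)=t^2/2$.
\end{theorem}

\begin{proof}
We treat the three parts together, taking $a_n=1$ in (1). Put $\eta:=(a_n/\sqrt n)^{3/2}$. Then $n^{-3/4}\le\eta\to0$ and
\begin{equation}\label{scales}
a_n^2\ll n\eta,\qquad n\eta\log(1/\eta)\ll a_n\sqrt n .
\end{equation}
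Apply Lemma \ref{gauss} with $\varepsilon$ tending to zero sufficiently slowly. We obtain variables $X_n$ with
$$
\frac1{a_n^2}\log P\bigl(X_n\ne\bar L_n(\eta)\bigr)\to-\infty,\qquad\frac1{a_n^2}\log\E\exp\Bigl(\frac{ta_nX_n}{\sigma\sqrt n}\Bigr)\to\frac{t^2}2\quad(t\in\R).
$$
For $a_n=1$ this gives the CLT for $\bar L_n(\eta)/(\sigma\sqrt n)$. For $a_n\to\infty$ the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the MDP for $\bar L_n(\eta)/(\sigma a_n\sqrt n)$.

Next we make the centering independent of $a_n$. Let $c_n:=\E L_n(n^{-3/4})$. By Lemma \ref{local},
$$
\partial_y\E L_n(y)=n\,\E\Re u_1(y)\le Cn
$$
for $y$ between $n^{-3/4}$ and a small constant. Hence $|\E L_n(y)-c_n|\le Cny$ in this range. With \eqref{mean} it follows that $c_n/n\to\ell$. By \eqref{scales}, the CLT and the MDP remain true with $L_n(\eta)-c_n$ in place of $\bar L_n(\eta)$.

Choose $R$ large. Then $P(\mathcal B^c)\le e^{-cn\eta}$. For the first condition in \eqref{B} this follows from Lemma \ref{local}. For the second it follows from $L_{n-K}(\eta)\le L_{n-K}(1)$, Markov's inequality and \eqref{free}. Moreover $\Delta=o(a_n\sqrt n)$ by \eqref{scales}.

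In the situations of (1) and (3), parts (2) and (3) of Lemma \ref{remove} show that
$$
0\le L_n(\eta)-L_n(0)\le2\Delta
$$
outside an event whose probability $\pi_n$ satisfies $a_n^{-2}\log\pi_n\to-\infty$. So the CLT passes to $L_n(0)-c_n$, and so does the MDP, by exponential equivalence \cite[Theorem 4.2.13]{DZ}. The CLT implies $m_n=n\log b_n+c_n+o(\sqrt n)$. This proves (1) and (3).

In the situation of (2), parts (1) and (3) of Lemma \ref{remove} give for every $y\in\R$
$$
c\,\bigl(P(L_n(\eta)\ge y+2\Delta)-2e^{-cn\eta}\bigr)\le P(L_n(0)\ge y)\le P(L_n(\eta)\ge y).
$$
We take $y=m_n-n\log b_n+t\sigma a_n\sqrt n$, and conclude by \eqref{scales} and the MDP for $L_n(\eta)-c_n$.
\end{proof}

\begin{remark}[Cauchy entries]
For standard Cauchy entries we have $\alpha=1$ and may take $b_n=2n/\sqrt\pi$. Then $\frac1n|\det M_n|^{1/n}\to\frac4\pi e^{\gamma-1}$ in probability, and
$$
\sigma^2=\frac{\pi^2}2-4\log2 .
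$$
Here, as for every symmetric stable law of index $\alpha<2$, the two-sided MDP holds for all $1\ll a_n\ll\sqrt n$.
\end{remark}

\begin{remark}[The restrictions]
An MDP with speed $a_n^2$ implies $a_n^{-2}\log P(\det M_n=0)\to-\infty$. For general entry laws our argument gives only a polynomial bound on this probability, which is the reason for the shorter range in Theorem \ref{T2}(3). Condition \eqref{ass} also contains no rate of convergence for the tail. We have not determined $m_n$ explicitly up to $o(\sqrt n)$, and we have not proved analogues of the Berry--Esseen and Cram\'er-type bounds of \cite{DE}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ALY} A. Aggarwal, P. Lopatto and H.-T. Yau, \emph{GOE statistics for L\'evy matrices}, J. Eur. Math. Soc. \textbf{23} (2021).

\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, \emph{Extended variational principle for the Sherrington--Kirkpatrick spin-glass model}, Phys. Rev. B \textbf{68} (2003).

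\bibitem{BPZ} Z. Bao, G. Pan and W. Zhou, \emph{The logarithmic law of random determinant}, Bernoulli \textbf{21} (2015).

\bibitem{BBM} G. Ben Arous, P. Bourgade and B. McKenna, \emph{Exponential growth of random determinants beyond invariance}, Probab. Math. Phys. \textbf{3} (2022).

\bibitem{BAG} G. Ben Arous and A. Guionnet, \emph{The spectrum of heavy tailed random matrices}, Comm. Math. Phys. \textbf{278} (2008).

\bibitem{BGM} F. Benaych-Georges, A. Guionnet and C. Male, \emph{Central limit theorems for linear statistics of heavy tailed random matrices}, Comm. Math. Phys. \textbf{329} (2014).

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{BCC} C. Bordenave, P. Caputo and D. Chafa\"\i, \emph{Spectrum of large random reversible Markov chains: heavy-tailed weights on the complete graph}, Ann. Probab. \textbf{39} (2011).

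\bibitem{BG1} C. Bordenave and A. Guionnet, \emph{Localization and delocalization of eigenvectors for heavy-tailed random matrices}, Probab. Theory Related Fields \textbf{157} (2013).

\bibitem{BG2} C. Bordenave and A. Guionnet, \emph{Delocalization at small energy for heavy-tailed random matrices}, Comm. Math. Phys. \textbf{354} (2017).

\bibitem{BoGM} C. Bordenave, A. Guionnet and C. Male, \emph{Large deviations for macroscopic observables of heavy-tailed matrices}, preprint, 2024.

\bibitem{BM} P. Bourgade and K. Mody, \emph{Gaussian fluctuations of the determinant of Wigner matrices}, Electron. J. Probab. \textbf{24} (2019).

\bibitem{Ch} S. Chatterjee, \emph{Stein's method for concentration inequalities}, Probab. Theory Related Fields \textbf{138} (2007).

\bibitem{CB} P. Cizeau and J.-P. Bouchaud, \emph{Theory of L\'evy matrices}, Phys. Rev. E \textbf{50} (1994).

\bibitem{CTV} K. P. Costello, T. Tao and V. Vu, \emph{Random symmetric matrices are almost surely nonsingular}, Duke Math. J. \textbf{135} (2006).

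\bibitem{DL} R. Delannay and G. Le Ca\"er, \emph{Distribution of the determinant of a random real-symmetric matrix from the Gaussian orthogonal ensemble}, Phys. Rev. E \textbf{62} (2000).

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{DE} H. D\"oring and P. Eichelsbacher, \emph{Moderate deviations for the determinant of Wigner matrices}, arXiv:1301.2915, 2013.

\bibitem{FHS} R. Froese, D. Hasler and W. Spitzer, \emph{Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem}, Comm. Math. Phys. \textbf{269} (2007).

\bibitem{Go} N. R. Goodman, \emph{The distribution of the determinant of a complex Wishart distributed matrix}, Ann. Math. Statist. \textbf{34} (1963).

\bibitem{LSSX} S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu, \emph{Universality transitions in the logarithmic law of random determinants beyond the fourth moment}, arXiv:2609.11688, 2026.

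\bibitem{MN} M. L. Mehta and J.-M. Normand, \emph{Probability density of the determinant of a random Hermitian matrix}, J. Phys. A \textbf{31} (1998).

\bibitem{NV} H. H. Nguyen and V. Vu, \emph{Random matrices: law of the determinant}, Ann. Probab. \textbf{42} (2014).

\bibitem{Pe} V. V. Petrov, \emph{Limit Theorems of Probability Theory}, Oxford University Press, 1995.

\bibitem{TV} T. Tao and V. Vu, \emph{A central limit theorem for the determinant of a Wigner matrix}, Adv. Math. \textbf{231} (2012).

\end{thebibliography}

\end{document}
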